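# Counting the local minimizers of generalized linear multiplicative programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized linear multiplicative program (GLMP) minimizes a product of real powers of $p$ positive affine functions over an $n$-dimensional polytope. Its non-convexity comes only from the $\bar p$ factors with positive exponents, and Zhang has reduced it to an equivalent problem (EP) in $\bar p$ variables. We ask whether $\bar p$ also limits the number of local minimizers, and show that it does not. On every fixed polytope of dimension $n\ge2$, the largest possible number of strict local minimizers of GLMP, and of EP, has exact order $\min\{\bar p,\,p-\bar p\}\,p^{\,n-1}$, provided that $\bar p\ge1$ and $p-\bar p>n$. In particular, one positive exponent can create on the order of $p^{\,n-1}$ local minimizers, although EP is then univariate. The upper bound combines the inertia of a quadratic form with Morse theory. The matching instances are built from a chain of cubic functions and Gaussian quadrature.

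**Keywords** Global optimization · Linear multiplicative program · Local minimizers · Outer space

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

We study the generalized linear multiplicative program

$$
({\rm GLMP})\quad \min\ h(x)=\prod_{j=1}^p \ell_j(x)^{\alpha_j}\quad{\rm s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n\mid Ax\le b\}.
$$

Here $\mathcal X$ is an $n$-dimensional polytope, $A$ has $m$ nonzero rows, each $\ell_j(x)=c_j^\top x+d_j$ is positive on $\mathcal X$, and each $\alpha_j$ is a nonzero real number. There are $\bar p\ge1$ positive exponents and $q=p-\bar p$ negative ones.

A product of two factors can already have several local minimizers [1], and minimizing it is NP-hard [2]. Negative exponents look harmless by comparison, since they contribute convex terms to $\ln h$. Zhang [3] used this to replace GLMP by a problem EP in $\bar p$ variables, and observed that the efficiency of branch-and-bound on EP depends on $\bar p$ rather than on $p$. This suggests a question: *how many local minimizers can $\bar p$ positive exponents create, and can the convex terms increase that number?*

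Earlier work addresses the question from three directions. First, for $\bar p=1$ the function $\ln h$ has the form of Karmarkar's potential [4]. It is quasi-convex if $\sum_j\alpha_j\ge0$; see Imai [5] for related convexity results.

Second, when all exponents are positive, strict local minimizers are vertices. Many vertices can survive projection to a plane, as shown in Amenta and Ziegler [6] and Gärtner et al. [7]. For fixed $n$, however, there are only $O(m^{\lfloor n/2\rfloor})$ vertices [8].

Third, $h$ is the master function of a hyperplane arrangement. Varchenko [9] and Orlik and Terao [10] counted its complex critical points. At most $\binom{p-1}{n}$ of them are nondegenerate, and generic data attain this number. Varchenko [11] also attached mutually orthogonal vectors to distinct critical points. Mukhin and Tarasov [12] used the signature of a related form to bound from below the number of real solutions of Schubert problems. Kayser et al. [13] studied the exponents for which critical points degenerate. The count of order $p^n$ ignores the signs of the exponents, and it is the best earlier bound on interior local minimizers that we know.

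Let $\mathcal N(\mathcal X,\bar p,q)$ be the largest number of strict local minimizers among all instances on $\mathcal X$ with $\bar p$ positive and $q$ negative exponents. For $n\ge2$ and $q>n$ we prove

$$
\frac14\min\{\bar p,\,q-n\}\left\lfloor\frac{p}{12n}\right\rfloor^{n-1}\le\ \mathcal N(\mathcal X,\bar p,q)\ \le\ 1+\min\{\bar p,\,q+m\}\binom{p+m-2}{n-1}.\tag{1}
$$

The main features of the result are as follows.

a) For fixed $n$ and $m=O(q)$, both sides of (1) have order $\min\{\bar p,q\}\,p^{\,n-1}$. The same bounds hold for EP.

b) The upper bound saves a factor of order $p/\min\{\bar p,q\}$ over the count of critical points. It includes degenerate and boundary minimizers and needs no genericity assumption.

c) The lower bound is attained by nondegenerate interior minimizers, even on a simplex. With $\bar p=1$ and $n\ge3$, they asymptotically outnumber the vertices of any $n$-dimensional polytope with $p+m$ facets.

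d) For $\bar p=1$ on a triangle, the maximum lies between $p-4$ and $p+2$. For $\bar p=1$ and $p=4n$, it is at least $4\cdot3^{n-2}$.

Sect. 2 relates the local minimizers of GLMP and EP. Sect. 3 proves the upper bound, and Sect. 4 constructs the matching instances. Sect. 5 evaluates the bounds, and Sect. 6 concludes.

## 2 Problem reformulation

Let $J^+=\{1,\dots,\bar p\}$ and $J^-$ index the positive and negative exponents. Put $\nu=\ln h$ and $t(x)=(1/\ell_j(x))_{j\in J^+}$. Following [3], define

$$
\phi(x,t)=\sum_{j\in J^-}\alpha_j\ln\ell_j(x)+\sum_{j\in J^+}\alpha_j\bigl(t_j\ell_j(x)-\ln t_j-1\bigr),
$$

$$
({\rm EP})\quad\min_{t\in\mathcal S^0}\ \psi(t),\qquad \psi(t):=\min_{x\in\mathcal X}\phi(x,t).
$$

We use only that the initial simplex $\mathcal S^0$ of [3] is a compact convex subset of $\mathbb R^{\bar p}_{>0}$ containing $t(\mathcal X)$. The function $\phi$ is convex in $x$ and strictly convex in $t$. Since $a-1\ge\ln a$, with equality only at $a=1$, we have

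$$
\phi(x,t)\ge\nu(x),\quad\text{with equality if and only if }t=t(x).\tag{2}
$$

Call a compact set $Y\subseteq\mathcal X$ a *well* if it has a compact subset $Z$ such that $Y\setminus Z$ is open relative to $\mathcal X$ and $\min_Y\nu<\min_Z\nu$. A minimum over the empty set is $+\infty$.

**Theorem 2.1.**

(i) *The map $x\mapsto t(x)$ sends the strict local minimizers of GLMP injectively to strict local minimizers of EP.*

(ii) *If EP has $N$ distinct strict local minimizers, then there are $N$ pairwise disjoint wells.*

*Proof.* (i) Let $x^*$ be the unique minimizer of $\nu$ on a relatively open neighborhood $U\subseteq\mathcal X$, and let $t^*=t(x^*)$. By (2), $\phi\ge\nu(x^*)$ on $U\times\mathcal S^0$, with equality only at $(x^*,t^*)$. Thus $x^*$ is a strict local minimizer of the convex function $\phi(\cdot,t^*)$, and hence its unique minimizer on $\mathcal X$. So $t^*$ determines $x^*$, and $\psi(t^*)=\nu(x^*)$.

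By compactness, all minimizers of $\phi(\cdot,t)$ lie in $U$ when $t$ is near $t^*$. For such $t\ne t^*$ we obtain $\psi(t)>\psi(t^*)$.

(ii) Let $t^*$ be a strict local minimizer of EP, and let $x^*$ minimize $\phi(\cdot,t^*)$. Since $\phi(x^*,\cdot)\ge\psi$ with equality at $t^*$, the point $t^*$ locally minimizes $\phi(x^*,\cdot)$ on $\mathcal S^0$. Convexity and (2) give $t^*=t(x^*)$ and $\nu(x^*)=\psi(t^*)$.

Take a closed ball $B$ about $t^*$ such that $t^*$ is the unique minimizer of $\psi$ on $B\cap\mathcal S^0$. Put

$$
Y=\{x\in\mathcal X\mid t(x)\in B\},\qquad Z=\{x\in\mathcal X\mid t(x)\in\partial B\}.
$$

For $x\in Z$ we have $\nu(x)=\phi(x,t(x))\ge\psi(t(x))>\nu(x^*)$. Hence $Y$ is a well, and disjoint balls give disjoint wells. ∎

It therefore suffices to bound the number of disjoint wells from above and to construct many local minimizers of $\nu$.

## 3 A sign-dependent upper bound

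For integers $r,s\ge0$, write

$$
E_{\rm odd}(r,s)=\sum_{k\ {\rm odd}}\binom rk\binom s{n-k},\qquad E_{\rm even}(r,s)=\sum_{k\ {\rm even}}\binom rk\binom s{n-k}.
$$

The orthogonality and the Hessian identity used in the next lemma are due to Varchenko [11, Theorem 3.1]. We derive them directly and then count by inertia, in the spirit of [12].

**Lemma 3.1.** *Let $f=\sum_{j=1}^M\alpha_j\ln\ell_j$ on an open subset of $\mathbb R^n$ where all $\ell_j$ are positive. Suppose that all $\alpha_j$ and their sum are nonzero. Let $r$ be the number of positive $\alpha_j$, reduced by one if the sum is positive, and let $s=M-1-r$. Then $f$ has at most $E_{\rm odd}(r,s)$ critical points with $\det\nabla^2f<0$, and at most $E_{\rm even}(r,s)$ with $\det\nabla^2f>0$.*

*Proof.* Define

$$
\Gamma(x,y)=-\sum_{j=1}^M\frac{\alpha_jc_jc_j^\top}{\ell_j(x)\ell_j(y)}.
$$

Since $c_j^\top(x-y)=\ell_j(x)-\ell_j(y)$, we have

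$$
\Gamma(x,x)=\nabla^2f(x),\qquad \Gamma(x,y)(x-y)=\nabla f(x)-\nabla f(y).
$$

In particular, $\det\Gamma(x,y)=0$ for distinct critical points $x$ and $y$.

Equip $\mathbb R^M$ with the form $\langle u,v\rangle=-\sum_j\alpha_ju_jv_j$. The all-ones vector has square $-\sum_j\alpha_j\neq0$. Its orthogonal complement therefore has a basis in which the form is a diagonal matrix $\Sigma$ with $r$ entries $-1$ and $s$ entries $+1$.

Let $U(x)$ be the $M\times n$ matrix with rows $c_j^\top/\ell_j(x)$. At a critical point, its columns lie in this complement. Let $V(x)$ be the $(M-1)\times n$ matrix of their coordinates. For critical points $x,y$ we have $\Gamma(x,y)=V(x)^\top\Sigma V(y)$, so the Cauchy–Binet formula gives

$$
\det\Gamma(x,y)=\sum_{|I|=n}\Bigl(\prod_{i\in I}\Sigma_{ii}\Bigr)\det V_I(x)\det V_I(y).
$$

The right side is a diagonal bilinear form in the vectors $\omega(x)=(\det V_I(x))_I$ and $\omega(y)$. It has $E_{\rm odd}(r,s)$ negative entries and $E_{\rm even}(r,s)$ positive ones. The vectors $\omega(x)$ are mutually orthogonal for this form, and their squares are $\det\nabla^2f(x)$. Those with negative square are thus linearly independent and span a negative definite subspace, so there are at most $E_{\rm odd}(r,s)$ of them. The positive case is identical. ∎

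**Theorem 3.1.** *For an instance of GLMP, put $r=\bar p-1$ if $\sum_j\alpha_j\ge0$ and $r=\bar p$ otherwise. Put $s=p+m-1-r$. The number $N$ of strict local minimizers of GLMP, or of EP, satisfies*

$$
N\le\min\{E_{\rm even}(r,s),\ 1+E_{\rm odd}(r,s)\}\le1+\min\{r,s\}\binom{p+m-2}{n-1}.\tag{3}
$$

*Proof.* By Theorem 2.1, it suffices to prove (3) for any finite family of $N$ disjoint wells. These remain wells after a small change of the exponents. If $\sum_j\alpha_j=0$, we may therefore increase $\alpha_1$ slightly, which leaves $r$ and $s$ unchanged. So assume that the sum is nonzero.

Scale the constraints so that the slacks $g_i(x)=b_i-A_ix$ lie in $(0,1]$ on $\operatorname{int}\mathcal X$. For $\mu\in\mathbb R^m_{>0}$, let

$$
\nu_\mu=\nu-\sum_{i=1}^m\mu_i\ln g_i .
$$

Then $\nu_\mu\ge\nu$, and the sublevel sets of $\nu_\mu$ are compact subsets of $\operatorname{int}\mathcal X$.

Each well $Y$, with its subset $Z$, contains a point $\tilde x\in\operatorname{int}\mathcal X$ with $\nu(\tilde x)<\min_Z\nu$. For small $\mu$ we still have $\nu_\mu(\tilde x)<\min_Z\nu$. The minimum of $\nu_\mu$ on $Y\cap\operatorname{int}\mathcal X$ is then attained outside $Z$. Hence $\nu_\mu$ has at least $N$ local minimizers.

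The derivative of $\nabla\nu_\mu(x)$ with respect to $\mu_i$ is $A_i^\top/g_i(x)$. These vectors span $\mathbb R^n$ because $\mathcal X$ is bounded. By the parametric form of Sard's theorem, all critical points of $\nu_\mu$ are nondegenerate for almost every $\mu$. Fix such a $\mu$, small enough for the preceding paragraph and with $\sum_i\mu_i<|\sum_j\alpha_j|$.

Lemma 3.1 applies to $\nu_\mu$ with $M=p+m$ and the stated $r,s$. Let $n_k$ be the number of critical points whose Hessian has exactly $k$ negative eigenvalues. Then

$$
N\le n_0\le E_{\rm even}(r,s),\qquad n_1\le E_{\rm odd}(r,s).
$$

A manifold carrying a smooth function with compact sublevel sets and only nondegenerate critical points is homotopy equivalent to a CW complex with $n_k$ cells of dimension $k$ [14, Theorem 3.5]. Since $\operatorname{int}\mathcal X$ is connected, the graph formed by the $0$-cells and $1$-cells is connected. Thus $n_0\le1+n_1$, which proves the first inequality in (3).

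For the second, regard $E_{\rm odd}$ and $E_{\rm even}$ as counting $n$-subsets of the disjoint union of an $r$-set and an $s$-set. Every subset counted by $E_{\rm odd}$ meets the $r$-set, so $E_{\rm odd}\le r\binom{r+s-1}{n-1}$. Every subset counted by $E_{\rm odd}$ for even $n$, or by $E_{\rm even}$ for odd $n$, meets the $s$-set. That count is therefore at most $s\binom{r+s-1}{n-1}$. ∎

**Remark 3.1.** For $\bar p=1$ and $\sum_j\alpha_j\ge0$, (3) gives $N\le1$, in agreement with quasi-convexity. For $\bar p=1$ and a negative sum, it allows $1+\binom{p+m-2}{n-1}$ minimizers. We next show that this order of growth in $p$ occurs.

## 4 A construction with many local minimizers

The construction starts from the identity

$$
\min_{v>0}\Bigl(\tfrac13v^3-(1+z)v\Bigr)=-\rho(z),\qquad \rho(z):=\tfrac23(1+z)^{3/2}.
$$

The cubic on the left can be imitated with one positive exponent. On the other hand, $-\rho$ is, up to an affine term, an integral of the functions $\ln(1+az)$ with positive weights. One extra variable therefore lets a single positive exponent act like arbitrarily many.

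Substituting a Chebyshev polynomial of degree $k$ for $v$ produces $k$ copies of this effect, and the step can be repeated in each variable. Chaining Chebyshev polynomials is a familiar source of oscillation, as in Nesterov's Chebyshev–Rosenbrock functions [15]. The task here is to realize the chain with few logarithms of prescribed signs.

A *nondegenerate minimizer* is a critical point with positive definite Hessian. We repeatedly use the fact that any finite set of nondegenerate minimizers persists, with small displacements, under sufficiently small $C^2$ perturbations.

### 4.1 Approximating polynomials by logarithms

Let $\theta\in\{-1,0,1\}$ and $2\le D\le2K+1$. A *$(\theta,D)$-stencil of size $K$* consists of distinct nodes $a_1,\dots,a_K\in(0,1]$ and nonzero weights $\gamma_1,\dots,\gamma_K$ such that the Taylor coefficients of $z^2,\dots,z^D$ vanish in

$$
\theta\rho(z)+\sum_{j=1}^K\gamma_j\ln(1+a_jz).\tag{4}
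$$

**Lemma 4.1.**

(i) *For $\theta=\pm1$ and $K\ge1$, there is a $(\theta,2K+1)$-stencil of size $K$ whose weights all have the sign of $\theta$.*

(ii) *For $K\ge2$, there is a $(0,K)$-stencil of size $K$ with $\lfloor K/2\rfloor$ positive and $\lceil K/2\rceil$ negative weights.*

*Proof.* (i) Expanding in powers of $z$ and evaluating beta integrals gives

$$
\rho'(z)=\sqrt{1+z}=1+\frac1\pi\int_0^1\frac{z}{1+az}\sqrt{\frac{1-a}{a}}\,da\qquad(|z|<1).
$$

The $K$-point Gaussian quadrature rule for the density $\pi^{-1}\sqrt{(1-a)/a}$ has distinct nodes $a_j\in(0,1)$ and weights $\sigma_j>0$. It is exact for polynomials of degree at most $2K-1$ [16, Sect. 3.4]. Hence

$$
\rho'(z)=1+\sum_j\frac{\sigma_jz}{1+a_jz}+O(z^{2K+1}).
$$

Take $\gamma_j=\theta\sigma_j/a_j^2$. The derivative of $a^{-2}\ln(1+az)$ is $a^{-1}-z/(1+az)$. So the derivative of (4) is a constant plus $O(z^{2K+1})$, as required.

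(ii) Take $a_j=j/K$ and $\gamma_j=(-1)^j\binom{K-1}{j-1}a_j^{-2}$. For $2\le i\le K$, the sum $\sum_j\gamma_ja_j^i$ is, up to sign, a finite difference of order $K-1$ of a polynomial of degree $i-2\le K-2$. It is therefore zero. ∎

**Lemma 4.2.** *Fix a $(\theta,D)$-stencil $(a^0,\gamma^0)$ of size $K$ and an integer $e\ge0$ with $e+1\le K$ and $2e\le D$. Let $W$ and $Q$ be real polynomials of degrees at most $D$ and $e$. For small $\delta>0$, put $\tau=\delta^{D+1/2}$. There are real numbers $a_j,\gamma_j,\beta_j,\kappa,\lambda$, depending on $\delta$, such that $(a,\gamma,\beta)\to(a^0,\gamma^0,0)$ and*

$$
\frac1\tau\Bigl[\kappa+\theta\rho(\delta u)+\lambda\delta u+\sum_{j=1}^K\gamma_j\ln(1+a_j\delta u+\beta_jy)\Bigr]\longrightarrow W(u)+yQ(u)\tag{5}
$$

*in $C^2$ on compact subsets of $\mathbb R^2$ as $\delta\to0$.*

*Proof.* Let $W_i$ and $Q_i$ denote the coefficients of $W$ and $Q$. With $\sigma_j=\gamma_ja_j^2$, the coefficient of $z^i$ in $\sum_j\gamma_j\ln(1+a_jz)$ is $\frac{(-1)^{i-1}}{i}\sum_j\sigma_ja_j^{i-2}$. We claim that the map

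$$
(\sigma,a)\longmapsto\Bigl(\sum_j\sigma_ja_j^{\,l}\Bigr)_{l=0}^{D-2}
$$

has surjective derivative at the stencil. Since $\sigma_j\ne0$, a linear relation among the rows of the derivative gives a polynomial of degree at most $D-2\le2K-1$ with a double zero at each of the $K$ nodes. Such a polynomial is zero, which proves the claim.

For $2\le i\le D$, the numbers $\tau\delta^{-i}W_i$ tend to zero. By the implicit function theorem, we can choose $(a,\gamma)\to(a^0,\gamma^0)$ so that they are the coefficients of $z^i$ in (4). Choose $\kappa$ and $\lambda$ so that, after adding $\kappa+\lambda z$, the same holds for $i=0,1$.

The functions (4) are holomorphic and uniformly bounded on $|z|\le1/2$. Their Taylor remainders are thus uniformly $O(|z|^{D+1})$ near zero. For bounded complex $u$, it follows that

$$
\kappa+\theta\rho(\delta u)+\lambda\delta u+\sum_j\gamma_j\ln(1+a_j\delta u)=\tau\bigl(W(u)+O(\delta^{1/2})\bigr).\tag{6}
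$$

Next set $\beta_j=0$ for $j>e+1$, and determine the other $\beta_j$ from

$$
\sum_j\gamma_j\beta_j(-a_j)^i=\tau\delta^{-i}Q_i,\qquad i=0,\dots,e.
$$

This is a Vandermonde system with uniformly bounded inverse, so $\|\beta\|=O(\tau\delta^{-e})\to0$. For bounded complex $u$ and $y$, inserting $\beta_jy$ into the logarithms changes the left side of (6) by

$$
\begin{aligned}
y\sum_j\frac{\gamma_j\beta_j}{1+a_j\delta u}+O(\|\beta\|^2)
&=\tau yQ(u)+O(\|\beta\|\delta^{e+1})+O(\|\beta\|^2)\\
&=\tau\bigl(yQ(u)+O(\delta)+O(\delta^{D-2e+1/2})\bigr).
\end{aligned}
$$

As $D\ge2e$, (5) holds uniformly on compact subsets of $\mathbb C^2$. Cauchy's estimates give convergence of the derivatives. ∎

### 4.2 Adding one variable

Fix $0<\eta\le1/4$. A *$\theta$-function in $d$ variables* is a function

$$
F(y)=\theta\rho(y_1)+\lambda y_1+G(y),\qquad G(y)=\sum_j\gamma_j\ln(1+c_j^\top y),\tag{7}
$$

where the sum is finite, $\gamma_j\ne0$ and $\|c_j\|_1<2$. It is analytic near $[-\frac12,\frac12]^d$. We call the $\gamma_j$ its weights. We say that $F$ *carries $N$ minimizers* if it has at least $N$ nondegenerate minimizers in $(-\eta,\eta)^d$.

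Let $T_k$ be the Chebyshev polynomial of degree $k$. For each $v\in(-1,1)$, the equation $T_k(u)=v$ has $k$ simple roots in $(-1,1)$.

**Lemma 4.3.** *For $\theta=\pm1$ and $k\ge1$, some $\theta$-function in one variable, with $k$ weights all of the sign of $\theta$, carries $k$ minimizers.*

*Proof.* Apply Lemma 4.2 to the stencil of Lemma 4.1(i) with $K=k$, taking $W=T_k^2$, $Q=0$ and $e=0$. Set $y=0$. The $k$ roots of $T_k$ are nondegenerate minimizers of $W$. For small $\delta$ they persist, and in the variable $z=\delta u$ they lie in $(-\eta,\eta)$. ∎

**Lemma 4.4.** *Let $F$ be a $\theta$-function in $d$ variables that carries $N$ minimizers. Let $k\ge1$, and let a $(\theta',D)$-stencil of size $K$ be given. Suppose that either*

(i) *$\theta=-1$, $D\ge3k$ and $K\ge k+1$; or*

(ii) *$\theta=+1$, $D\ge4k$ and $K\ge2k+1$.*

*Then some $\theta'$-function in $d+1$ variables carries $kN$ minimizers. Its list of weight signs is that of $F$ together with that of the stencil, plus one negative sign in case* (ii).

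*Proof.* Write $F$ as in (7), and put $P=2T_k(u)$ and $w=\sqrt{1+y_1}$. In case (i), define

$$
\begin{aligned}
H(u,y)&=\tfrac13P^3-(1+y_1)P+\lambda y_1+G(y)\\
&=F(y)+(P-w)^2\,\frac{P+2w}{3}.
\end{aligned}
$$

In case (ii), define

$$
\begin{aligned}
H(u,y)&=(P^2-1-y_1)^2-\tfrac13P^3+(1+y_1)P+\lambda y_1+G(y)\\
&=F(y)+(P-w)^2\Bigl[(P+w)^2-\frac{P+2w}{3}\Bigr].
\end{aligned}
$$

In both cases $H=F+(P-w)^2R$. Where $P=w$, the factor $R$ equals $w$ or $4w^2-w$, and both are positive for $|y_1|<1/4$.

Let $y^*$ be one of the $N$ minimizers of $F$. Since $0<w(y^*)<2$, the equation $P(u)=w(y^*)$ has $k$ simple roots $u^*$. Near each $(u^*,y^*)$, the pair $(P-w,y)$ is a system of coordinates. In these coordinates, $H$ has zero gradient at that point and Hessian $\operatorname{diag}(2R,\nabla^2F(y^*))\succ0$. Thus $H$ has $kN$ nondegenerate minimizers in $\mathbb R\times(-\eta,\eta)^d$.

In case (i), $H$ has the form

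$$
H=W(u)+y_1Q(u)+G(y),\tag{8}
$$

with $W=P^3/3-P$ of degree $3k$ and $Q=\lambda-P$ of degree $k$.

In case (ii), $H=W(u)+y_1Q(u)+y_1^2+G(y)$, with $W$ of degree $4k$ and $Q$ of degree $2k$. Replace $y_1^2$ by

$$
2\zeta^{-1}y_1-2\zeta^{-2}\ln(1+\zeta y_1),
$$

which tends to $y_1^2$ in $C^2$ as $\zeta\to0$. Fix $\zeta\in(0,1)$ so small that the $kN$ minimizers persist. Absorb the linear term into $y_1Q(u)$ and the logarithm into $G$. This adds one negative weight and again gives the form (8).

Now apply Lemma 4.2 to $W$ and $Q$, with $e=k$ in case (i) and $e=2k$ in case (ii). Denote the resulting parameters by $a_j,\gamma'_j,\beta_j,\kappa,\lambda'$, and put

$$
\widetilde F(z,y)=\theta'\rho(z)+\lambda'z+\sum_{j=1}^K\gamma'_j\ln(1+a_jz+\beta_jy_1)+\tau G(y).
$$

For small $\delta$, this is a $\theta'$-function with the stated signs. By (5), $\tau^{-1}\bigl(\kappa+\widetilde F(\delta u,y)\bigr)\to H(u,y)$ in $C^2$ near the $kN$ minimizers. They therefore persist, and their first coordinates $z=\delta u$ lie in $(-\eta,\eta)$ for small $\delta$. ∎

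### 4.3 The number of local minimizers

**Theorem 4.1.** *Let $\mathcal X$ be any $n$-dimensional polytope with $n\ge2$, and let $k_1,\dots,k_n$ be positive integers. Suppose that either*

$$
\bar p\ge\Bigl\lfloor\frac{3k_1}2\Bigr\rfloor,\qquad q\ge\Bigl\lceil\frac{3k_1}2\Bigr\rceil+1+\sum_{i=2}^{n-1}\max\Bigl\{2,\Bigl\lfloor\frac{3k_i}2\Bigr\rfloor\Bigr\}+k_n,\tag{9}
$$

*or*

$$
q\ge2k_1+n-1,\qquad \bar p\ge\sum_{i=1}^{n-1}(2k_i+1)+k_n.\tag{10}
$$

*Then some instance of GLMP on $\mathcal X$, with exactly $\bar p$ positive and $q$ negative exponents, has at least $k_1k_2\cdots k_n$ nondegenerate minimizers in $\operatorname{int}\mathcal X$. Its factors can be chosen with rational coefficients and its exponents can be chosen integral.*

*Proof.* After an affine change of coordinates, $\mathcal X\subseteq[-\frac12,\frac12]^n$ and $0\in\operatorname{int}\mathcal X$. Choose $\eta\le1/4$ so that $(-\eta,\eta)^n\subseteq\mathcal X$.

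Suppose that (9) holds. Start from Lemma 4.3 with $\theta=-1$ and $k=k_n$. For $i=n-1,\dots,2$, apply Lemma 4.4(i) with $k=k_i$ and a $(-1,2K+1)$-stencil of size $K=\max\{2,\lfloor3k_i/2\rfloor\}$ from Lemma 4.1(i). This size satisfies $2K+1\ge3k_i$ and $K\ge k_i+1$. All weights so far are negative. Finally, apply Lemma 4.4(i) with $k=k_1$ and the $(0,3k_1)$-stencil of Lemma 4.1(ii). This adds $\lfloor3k_1/2\rfloor$ positive and $\lceil3k_1/2\rceil$ negative weights.

Suppose instead that (10) holds. Start from Lemma 4.3 with $\theta=+1$ and $k=k_n$. For $i=n-1,\dots,2$, apply Lemma 4.4(ii) with $k=k_i$ and a $(+1,4k_i+3)$-stencil of size $2k_i+1$ from Lemma 4.1(i). Each step adds $2k_i+1$ positive weights and one negative weight. Finally, apply Lemma 4.4(ii) with $k=k_1$ and the $(0,4k_1)$-stencil of Lemma 4.1(ii). This adds $2k_1$ positive and $2k_1+1$ negative weights.

In either case we obtain a $0$-function $\lambda x_1+G(x)$ in $n$ variables that carries $k_1\cdots k_n$ minimizers. Replace $\lambda x_1$ by $\zeta^{-1}\ln(1+\zeta\lambda x_1)$ with $|\zeta|$ small, taking $\zeta<0$ under (9) and $\zeta>0$ under (10). The minimizers persist. The result is the function $\nu$ of an instance of GLMP whose numbers of exponents equal the right sides of (9) or (10).

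Any remaining factors can be added with sufficiently small exponents of the required signs. A last small perturbation, in the original coordinates, makes the factors and exponents rational. Multiplying all exponents by a positive common denominator does not change the minimizers. ∎

**Theorem 4.2.** *Let $n\ge2$, $\bar p\ge1$ and $q>n$. Then (1) holds for every $n$-dimensional polytope $\mathcal X$. It also holds if the strict local minimizers of EP are counted instead. In particular, for fixed $n$ and $m=O(q)$,*

$$
\mathcal N(\mathcal X,\bar p,q)=\Theta\bigl(\min\{\bar p,q\}\,p^{\,n-1}\bigr)\qquad(p\to\infty).
$$

*Proof.* The upper bound follows from Theorem 3.1, since $r\le\bar p$ and $s\le q+m$.

For the lower bound, put $k=\lfloor p/(12n)\rfloor$. There is nothing to prove if $k=0$. Otherwise $p\ge24$ and $(n-1)k\le p/12-1$. Take $k_2=\dots=k_n=k$.

If $q\ge p/2$, take $k_1=\lceil\bar p/4\rceil$. Then $\lfloor3k_1/2\rfloor\le4k_1-3\le\bar p$. The number of negative exponents required in (9) is at most

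$$
2k_1+1+2(n-1)k\le\frac{\bar p+3}{2}+\frac p6-1\le\frac{5p}{12}+\frac12\le q.
$$

If $q<p/2$, take $k_1=\lceil(q-n)/4\rceil$. Then $2k_1\le(q-n+3)/2\le q-n+1$. The number of positive exponents required in (10) is at most

$$
2k_1+1+3(n-1)k\le\frac{q+1}{2}+\frac p4-2<\frac p2<\bar p.
$$

In both cases, Theorem 4.1 gives $k_1k^{n-1}$ minimizers with $k_1\ge\frac14\min\{\bar p,q-n\}$. Theorem 2.1(i) transfers them to EP. The last assertion follows from $q-n\ge q/(n+1)$. ∎

**Remark 4.1.** Interior minimizers require a condition close to $q>n$. If $q<n$, some nonzero direction is orthogonal to every $c_j$ with $j\in J^-$. The function $\nu$ is concave along it, so no interior point is a strict local minimizer.

**Remark 4.2.** Let $\bar p=1$ and $k_1=1$. For $n=2$ and $p\ge5$, condition (9) allows $k_2=p-4$, while (3) gives at most $p+2$ minimizers on a triangle. For $p=4n$, condition (9) allows $k_2=\dots=k_{n-1}=3$ and $k_n=4$. The univariate function $\psi$ then has at least $4\cdot3^{n-2}$ strict local minimizers.

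## 5 Numerical comparison of the bounds

Table 1 evaluates the bounds for one positive exponent on a simplex, so that $m=n+1$. The last column is the earlier bound, which covers only nondegenerate interior critical points.

**Table 1** Bounds on the largest number of strict local minimizers for $\bar p=1$

| $n$ | $p$ | $(k_1,\dots,k_n)$ | Lower bound (Theorem 4.1) | Upper bound (Theorem 3.1) | $\binom{p-1}{n}$ |
|---|---|---|---|---|---|
| 2 | 100 | (1, 96) | 96 | 102 | 4,851 |
| 2 | 1000 | (1, 996) | 996 | 1,002 | 498,501 |
| 3 | 100 | (1, 33, 47) | 1,551 | 5,152 | 156,849 |
| 3 | 1000 | (1, 333, 497) | 165,501 | 501,502 | 165,668,499 |
| 4 | 100 | (1, 21, 21, 34) | 14,994 | 176,852 | 3,764,376 |

For each $n$, the ratio of the two new bounds remains bounded as $p$ grows. The earlier bound exceeds both by a factor of order $p$.

## 6 Conclusions

On a fixed polytope, and with more than $n$ negative exponents, the largest number of strict local minimizers of GLMP has order $\min\{\bar p,q\}\,p^{\,n-1}$. The outer-space reformulation retains every one of them. Thus $\bar p$ determines the dimension of EP but does not bound its number of local minimizers.

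The minimizers constructed here are very shallow, and the exponents differ greatly in magnitude. The result is therefore consistent with the good behavior of branch-and-bound at a fixed tolerance reported in [3].

We have not determined the leading constant, except for $n=2$ and $\bar p=1$, or the exact order when $m$ is much larger than $q$. It also remains open whether the order $p^{\,n-1}$ can be reached with one positive exponent when all negative exponents equal $-1$.
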